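# Universally Unbiased Estimators for Circular and Extrinsic Means

Claude

*Autonomous unpublished manuscript*

**Abstract:** An estimator of a circular mean, based on a fixed number of independent and identically distributed observations, is called unbiased if its own set of circular means equals that of the data for every distribution. The circular sample mean of two or more observations is not unbiased, but an explicit, consistent, unbiased estimator is constructed. Allowing randomisation, the same question is then settled for extrinsic means on all closed, connected, smooth submanifolds of Euclidean space. Consistent unbiased estimators exist if and only if the submanifold has constant principal curvatures. They can match the asymptotic mean squared error of the sample mean, at every distribution with a unique mean, if and only if it is isoparametric. Whenever they exist, their smallest asymptotic mean squared error is determined exactly.

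## 1. Introduction

Directions in the plane are usually summarised by their *circular mean*, see e.g., [1]. Let $Z_1,\dots,Z_n$ be independent copies of a random variable $Z$ on the unit circle $\mathsf S^1\subset\mathbf C$. The set $\mu$ of circular population means consists of the minimisers of $\mathbf E|Z-\zeta|^2$ over $\zeta\in\mathsf S^1$. It is the point $\mathbf EZ/|\mathbf EZ|$ if $\mathbf EZ\ne0$, and the whole circle otherwise. Replacing $\mathbf EZ$ by the average $\bar Z_n$ gives the sample mean $\hat\mu_n$.

Hotz, Kelma and Wieditz [2] constructed confidence sets for $\mu$ whose guarantee holds for every sample size and every distribution, including those with $\mu=\mathsf S^1$. Can a *point* estimator offer a guarantee of this kind? On the real line, the sample mean does: its mean is always the population mean.

On the circle, this fails. If $Z=i$ with probability $\varepsilon$ and $Z=1$ otherwise, then, as $\varepsilon\to0$,

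$$\operatorname{Arg}\mu=\varepsilon+O(\varepsilon^2),\qquad \operatorname{Arg}\mathbf E\hat\mu_n=\frac{n\varepsilon}{\sqrt{(n-1)^2+1}}+O(\varepsilon^2),$$

and these differ for every $n\ge2$. If many laboratories each report the circular mean of $n$ observations, the circular mean of their reports therefore converges to the wrong direction. Reporting $Z_1$ avoids this error but wastes the other observations.

We shall see that the circle admits a much better solution, and that this is a rare property. Let $M\subset\mathbf R^d$ be a compact, connected, smooth submanifold of positive dimension and without boundary. Passing to its affine hull, we assume that its convex hull $K$ has interior points. Write $\pi(w)$ for the set of points of $M$ nearest to $w$. The *extrinsic* population and sample means [4,5] are $\mu=\pi(\mathbf EZ)$ and $\hat\mu_n=\pi(\bar Z_n)$. We identify singletons with points and select measurably from $\hat\mu_n$ when necessary.

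An *estimator* $T_n$ is a possibly randomised function of $Z_1,\dots,Z_n$ with values in $M$. We call it *unbiased* if

$$\pi(\mathbf ET_n)=\pi(\mathbf EZ)\quad\text{for every distribution of $Z$ on $M$,}\tag{1}$$

i.e., if $T_n$ and $Z$ always have the same set of means. This is a form of Lehmann's risk unbiasedness [3]. Our negative results only need $T_n$ to be *weakly unbiased*, meaning that $\mu\in\pi(\mathbf ET_n)$ whenever $\mu$ is unique. A sequence $(T_n)$ is *consistent* if $T_n\to\mu$ in probability whenever $\mu$ is unique.

Unbiased estimation on manifolds has mostly been studied in parametric models. The closest work is that of Hendriks [7], who derived a Cramér–Rao bound for estimators assumed to be unbiased; see also [8,9]. Sample means are unbiased under symmetry assumptions, cf. [10], whereas Pennec [11] found a bias of order $1/n$ for intrinsic sample means. McCormack and Hoff [12] showed that, in an unbounded Hadamard space, the only nonparametric unbiased estimator based on one observation is that observation. We are not aware of earlier work deciding whether Equation (1) is compatible with consistency, even on the circle.

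We borrow two classical tools: the polynomial dependence of an expectation on the distribution [13,14], and U-statistics [15]. The difficulty of keeping an unbiased estimator within a prescribed range is familiar from [16,17].

The answer involves two notions from submanifold geometry. The manifold $M$ has *constant principal curvatures* [18] if the eigenvalues of the shape operator $A_{\xi(s)}$ are constant for every parallel normal field $\xi(s)$ along a curve. It is *isoparametric* [19] if, in addition, its normal bundle is flat. We prove that there are three cases.

1. If $M$ is isoparametric, there are unbiased estimators with the same asymptotic mean squared error as $\hat\mu_n$ whenever $\mu$ is unique.
2. If $M$ has constant principal curvatures but is not isoparametric, there are unbiased estimators with mean squared error $O(1/n)$ whenever $\mu$ is unique. For some distributions, however, every weakly unbiased sequence has a strictly larger asymptotic mean squared error than $\hat\mu_n$.
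3. On every other $M$, no weakly unbiased sequence is consistent.

We begin in Section 2 with an explicit estimator on the circle and a finite-sample bound for its error. Section 3 proves the third statement. The first two follow from Proposition 3 in Section 4, which identifies the smallest asymptotic mean squared error compatible with unbiasedness. We give examples in Section 5 and discuss the results in Section 6.

## 2. Construction on the Circle

We weight each observation by a positive function of the *other* observations, so that the expected weighted sum is a positive multiple of $\mathbf EZ$. The task is to make the weights large while keeping the sum in the unit disc. For $r\ge-1$, let

$$h(r)=\int_0^1(1-t)^{\frac{n-1+r}2}(1+t)^{\frac{n-1-r}2}\,dt .$$

This function is positive and decreasing. Integrating the derivative of $(1-t)^{(n+s)/2}(1+t)^{(n-s)/2}$ over $[0,1]$ gives

$$\frac{n+s}2\,h(s-1)-\frac{n-s}2\,h(s+1)=1\qquad(0\le s\le n),\tag{2}$$

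which is a Stein equation for the symmetric binomial distribution. With $S_n=Z_1+\dots+Z_n$, put

$$G_n=\sum_{k=1}^n h\big(|S_n-Z_k|\big)\,Z_k .\tag{3}$$

For $s=|S_n|$, all weights lie in the interval $[h(s+1),h(s-1)]$. Denoting its midpoint by $a$ and half its length by $b$, we get $|G_n|\le as+bn$. This bound is the left-hand side of Equation (2), so $|G_n|\le1$.

Hence $G_n$ is the midpoint of a chord of the circle; if $G_n=0$, take the diameter through $Z_1$. Let $T_n$ be one of the two endpoints, chosen by a fair coin.

**Proposition 1.** *Let $n\ge1$ and let $Z$ have any distribution on $\mathsf S^1$.*

(i) *$T_n$ and $Z$ have the same set of circular means.*

(ii) *If $\rho=|\mathbf EZ|>0$, then*

$$\mathbf E|T_n-\mu|^2\le\frac{3}{n\rho^2}\Big(1-\rho^2+\frac1n\Big).$$

**Proof.** By independence, $\mathbf ET_n=\mathbf EG_n=n\,\mathbf Eh(|S_{n-1}|)\,\mathbf EZ$, which gives (i).

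For (ii), we have $\mathbf E|T_n-\mu|^2=2-2n\rho\,\mathbf Eh(|S_{n-1}|)$ and $\mathbf E|S_{n-1}|^2=n-1+(n-1)(n-2)\rho^2$. Lemma A1 states that $h(r)\ge(r^2+2n+2)^{-1/2}$ for $r\ge0$. By Jensen's inequality,

$$\mathbf Eh(|S_{n-1}|)\ge\big(n^2\rho^2+3n(1-\rho^2)+3\big)^{-1/2}.$$

Now use $2-2(1+x)^{-1/2}\le x$ for $x\ge0$. □

The same proof applies to spheres of any dimension, with any measurable choice of the chord.

The coin can be replaced by the order of the data. Given the unordered sample, its $m$ distinct orderings are equally likely. If $m\ge2$, assign to them $m$ points of the circle with average $G_n$. If $m=1$, then $G_n=Z_1$ because $h(n-1)=1/n$.

## 3. Obstruction from the Curvature

We now consider a general $M$. Let $N_p$ be its linear normal space at $p$, and let

$$\operatorname{Crit}(w)=\{p\in M: w-p\in N_p\}$$

be the set of critical points of $|\cdot-w|^2$ on $M$. The Hessian at such a point is $2(I-A_{w-p})$. We first show that an unbiased estimator has to respect all critical points, although the definition only mentions minima.

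For every $p\in M$, the affine space $p+N_p$ meets $\operatorname{int}K$. Otherwise, some hyperplane containing $p+N_p$ would support $K$ at $p$, and its normal vector would belong to both $N_p^\perp$ and $N_p$. By convexity, $p+N_p$ contains interior points of $K$ arbitrarily close to $p$. The tubular neighbourhood theorem thus provides a non-empty, relatively open set $O_p\subset p+N_p$ such that $O_p\subset\operatorname{int}K$ and $\pi(x)=p$ for $x\in O_p$.

Let $T_n$ be weakly unbiased, and let $G_n(z_1,\dots,z_n)$ be its Euclidean expectation for given data. For a finite signed measure $Q$ on $M$ of total mass one, put $\Phi_n(Q)=\int G_n\,dQ^{\otimes n}$. We claim that

$$\int z\,Q(dz)\in p+N_p\quad\Longrightarrow\quad\Phi_n(Q)\in p+N_p .\tag{4}$$

Take $x\in O_p$. As $x\in\operatorname{int}K$, for small $\varepsilon>0$ there is a probability measure $Q_0\ge\varepsilon|Q|$ with Euclidean mean $x$. For small $s\ge0$, the measure $Q_s=(1-s)Q_0+sQ$ is then a probability measure with Euclidean mean in $O_p$. Hence $p\in\pi(\Phi_n(Q_s))$, and the component of $\Phi_n(Q_s)-p$ tangent to $M$ at $p$ vanishes. This component is a polynomial in $s$, so it also vanishes at $s=1$, proving the claim.

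Let $\mathcal D$ be the vector space of polynomial maps $X:\mathbf R^d\to\mathbf R^d$ with $X(w)\in N_p$ for all $w$ and all $p\in\operatorname{Crit}(w)$. Put $\mathcal D(w)=\{X(w):X\in\mathcal D\}$. Barycentric coordinates with respect to $d+1$ affinely independent points of $M$ define signed measures $B_w$ of mass one and mean $w$ which depend affinely on $w$. If $Z$ has distribution $P$, then $w\mapsto\Phi_n(P+B_w-B_{\mathbf EZ})-w$ belongs to $\mathcal D$ by Equation (4). Therefore,

$$\mathbf ET_n-\mathbf EZ\in\mathcal D(\mathbf EZ).\tag{5}$$

Let $r$ be the maximal dimension of $\mathcal D(w)$, and let $\Omega$ be the set of $w$ attaining it. The complement of $\Omega$ is a proper algebraic subset of $\mathbf R^d$.

Suppose now that a consistent, weakly unbiased sequence exists. Letting $n\to\infty$ in Equation (5) gives $p-x\in\mathcal D(x)$ for all $x\in O_p$. For any $X_1,\dots,X_r\in\mathcal D$, the polynomial map

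$$x\mapsto X_1(x)\wedge\dots\wedge X_r(x)\wedge(p-x)$$

thus vanishes on $O_p$, and hence on all of $p+N_p$. For $w\in\Omega$ and $p\in\operatorname{Crit}(w)$, choose the $X_k$ so that their values span $\mathcal D(w)$. We obtain $p-w\in\mathcal D(w)$, and consequently

$$w-p\in N_q\qquad\text{for all }w\in\Omega\text{ and }p,q\in\operatorname{Crit}(w).\tag{6}$$

This condition no longer involves the estimators. It forces the principal curvatures to be constant.

**Proposition 2.** *Let $M$ be as in Section 1.*

(i) *Every weakly unbiased estimator satisfies $\operatorname{Crit}(\mathbf EZ)\subset\operatorname{Crit}(\mathbf ET_n)$ for every distribution.*

(ii) *If there is a consistent sequence of weakly unbiased estimators, then $M$ has constant principal curvatures.*

(iii) *If $M$ is a hypersurface other than a round sphere, then every weakly unbiased estimator satisfies $\mathbf ET_n=\mathbf EZ$ for every distribution.*

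**Proof.** (i) is contained in Equation (4).

For (ii), we use only Equation (6). The endpoint map $(p,\xi)\mapsto p+\xi$ on the normal bundle is proper. By Sard's theorem, its regular values in $\Omega$ form an open dense set $\Omega'$. Locally on $\Omega'$, the set $\operatorname{Crit}(w)$ consists of finitely many non-degenerate critical points depending smoothly on $w$.

Fix $(p,\xi)$ with $\xi\ne0$ and $w=p+\xi\in\Omega'$, and put $w_t=p+t\xi$. All but finitely many $w_t$ lie in $\Omega$. If $t\neq0$ and $w_t\in\Omega$, then Equation (6) shows that $\xi\in N_q$ for every $q$ in $\operatorname{Crit}(w)\cup\operatorname{Crit}(w_t)$. Hence these two sets coincide. At each of their points, the Hessian determinant of $f_t=|\cdot-w_t|^2$ is a polynomial in $t$ which is non-zero at $t=1$. Thus, for all but finitely many $t$, the function $f_t$ is a Morse function with critical set $\operatorname{Crit}(w)$.

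Let $\kappa\ne0$ be an eigenvalue of $A_\xi$. The index of $f_t$ at $p$ changes as $t$ crosses $1/\kappa$. By Lemma A2, this requires another point $q\in\operatorname{Crit}(w)$ with $f_{1/\kappa}(q)=f_{1/\kappa}(p)$, i.e.,

$$\kappa=\frac{2\langle w-p,\,q-p\rangle}{|q-p|^2}.\tag{7}$$

Next, transport $\xi$ in parallel along a curve $p(s)$ starting at $p$, put $w(s)=p(s)+\xi(s)$, and let $q(s)$ be any of the other critical points of $w(s)$, for small $s$. The derivatives $p'$ and $w'=(I-A_\xi)p'$ are tangent to $M$ at $p(s)$, while $q'$ is tangent at $q(s)$. By Equation (6), all three are orthogonal to both $w-p$ and $w-q$. The Gram matrix of these two vectors is therefore constant, and so is the right-hand side of Equation (7).

The eigenvalues of $A_{\xi(s)}$ thus stay in a fixed finite set. Being continuous, they are constant for small $s$. We have shown that the derivatives of the functions $\operatorname{tr}A_\xi^k$, $k\ge1$, along parallel transport vanish at every $(p,\xi)$ with $\xi\ne0$ and $p+\xi\in\Omega'$. These pairs are dense, since the endpoint map is a local diffeomorphism wherever $\det(I-A_\xi)\ne0$. By continuity, the derivatives vanish everywhere, which proves (ii).

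For (iii), the normal spaces are lines, so $r\le1$. If $r=1$, then $N_p=\mathcal D(w)=N_q$ for $w\in\Omega$ and $p,q\in\operatorname{Crit}(w)$. Equation (6) then holds, so $M$ has constant principal curvatures. By the classical theorem of Levi-Civita and Segre, see [21], a compact hypersurface with this property is a round sphere. Hence $r=0$, and Equation (5) gives the claim. □

## 4. Determining the Cost of Unbiasedness

From now on, $M$ has constant principal curvatures. By the theorem of Heintze, Olmos and Thorbergsson [18], it is an isoparametric submanifold $M_0$ or a focal manifold of one; in the first case we take $M_0=M$. After a translation and a rescaling, $M$ lies in the unit sphere, and $M_0$ is compact, spans $\mathbf R^d$ affinely and lies in a sphere about the origin. The parallel and focal manifolds of $M_0$, called *leaves*, partition $\mathbf R^d$.

We use the following facts, due to Terng and collaborators; see [19] and [20] (Chapter 6).

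**(F1)** The normal spaces of $M_0$, called *sections*, are linear subspaces covering $\mathbf R^d$. Any two are related by a linear isometry which keeps every point in its leaf. For $p\in M$, the space $N_p$ is the union of the sections through $p$.

**(F2)** Each section $\Sigma$ carries a finite reflection group $W$ whose orbits are the intersections of $\Sigma$ with the leaves. Each of its mirrors $H$ is the intersection of $\Sigma$ with another section, and $M_0$ meets no mirror. There is an orthogonal decomposition $\mathbf R^d=\Sigma\oplus\bigoplus_HE_H$ such that the tangent space of $M$ at $q\in M\cap\Sigma$ is $\bigoplus_{H\not\ni q}E_H$. Every $A_\xi$ with $\xi\in\Sigma$ acts as a scalar on each of these summands.

**(F3)** Every $W$-invariant polynomial on $\Sigma$ extends to a polynomial on $\mathbf R^d$ which is constant on the leaves. The gradient of the extension maps every section into itself.

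For the circle, the sections are the lines through the origin and $W=\{\pm1\}$.

Let $\mathcal X$ be the vector space of the gradients in (F3); it contains the identity. Since $M$ lies in the unit sphere, we have $p\in N_p$ and $A_p=-I$, and $\pi(w)$ is the set of maximisers of $\langle w,\cdot\rangle$ on $M$. Put

$$U=\{w:\pi(w)\text{ is a single point}\},\qquad \mathcal L(w)=\bigcap_{p\in\operatorname{Crit}(w)}N_p .$$

Lemma A3 shows that $0\in\operatorname{int}K$, that $U$ is open, and that

$$\mathcal L(w)=\{X(w):X\in\mathcal X\},\qquad \pi=\sum_ka_kX_k\ \text{ on }U,\tag{8}$$

for finitely many $X_k\in\mathcal X$ and smooth functions $a_k$ on $U$.

Let $\Theta$ be the compact set of pairs $\theta=(w,\Gamma)$ arising as Euclidean mean and covariance of a distribution on $M$. If $w\in U$, then $\mu=\pi(w)$ belongs to $\mathcal L(w)$. Moreover, Taylor expansion and the boundedness of $Z$ give

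$$n\,\mathbf E|\hat\mu_n-\mu|^2\to\operatorname{tr}C,\qquad C=D\pi(w)\,\Gamma\,D\pi(w)^{\mathsf T},$$

where $C$ is viewed as an operator on the tangent space at $\mu$. We will show that the corresponding constant for unbiased estimators is

$$R(\theta)=\max_{\nu\in\mathcal V(w)}\operatorname{tr}(-A_\nu C),\qquad \mathcal V(w)=\{\nu:\ \mu\in\pi(\nu),\ \nu-\mu\perp\mathcal L(w)\}.\tag{9}$$

Every $\nu\in\mathcal V(w)$ lies in $N_\mu$ and satisfies $\max_K\langle\nu,\cdot\rangle=\langle\nu,\mu\rangle=1$. As $0\in\operatorname{int}K$, the sets $\mathcal V(w)$ are uniformly bounded. By Equation (8), their graph over $U$ is closed. Hence $R$ is finite and upper semicontinuous on $\Theta_U=\{\theta\in\Theta:w\in U\}$. Taking $\nu=\mu$ shows that $R(\theta)\ge\operatorname{tr}C$.

### 4.1. The Lower Bound

Fix a distribution $P$ with $w\in U$, a vector $\nu\in\mathcal V(w)$, and weakly unbiased estimators $T_n$. To bound $\liminf n\,\mathbf E|T_n-\mu|^2$ from below, we may work along a subsequence on which this quantity is bounded. By Proposition 2(i), $\mu-\mathbf ET_n\in\mathcal L(w)$. Therefore,

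$$\mathbf E|T_n-\mu|^2=2\langle\mu-\mathbf ET_n,\mu\rangle=2\,\mathbf E\langle\mu-T_n,\nu\rangle ,$$

and the last integrand is non-negative.

Let $\Pi$ be the orthogonal projection onto the tangent space at $\mu$. For $z\in M$ near $\mu$ and $u=\Pi z$, we have $2\langle\mu-z,\nu\rangle=\langle-A_\nu u,u\rangle+O(|u|^3)$. In particular, $-A_\nu$ is positive semidefinite. With $\zeta_n=\sqrt n\,\Pi T_n\mathbf 1\{|T_n-\mu|\le n^{-1/4}\}$, it follows that

$$n\,\mathbf E|T_n-\mu|^2\ge\mathbf E\langle-A_\nu\zeta_n,\zeta_n\rangle-o(1).\tag{10}$$

We now use a Cramér–Rao argument, as in [7]. The vector $\eta_n=\sqrt n\,D\pi(w)(\bar Z_n-w)$ has covariance $C$. For a tangent vector $u$ and small $s$, let $P_s$ have density $1+s\langle u,D\pi(w)(z-w)\rangle$ with respect to $P$. Its extrinsic mean $\mu_s$ has derivative $Cu$ at $s=0$. The expectation of $T_n$ under $P_s$ is a normal vector at $\mu_s$, with derivative $\mathbf E[\sqrt n\,T_n\langle u,\eta_n\rangle]$ at $s=0$. The Weingarten equation thus gives

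$$\mathbf E\big[\sqrt n\,\Pi T_n\,\eta_n^{\mathsf T}\big]=-A_{\mathbf ET_n}C\to C .$$

The event $|T_n-\mu|>n^{-1/4}$ has probability $O(n^{-1/2})$. The second moments of $\sqrt n\,\Pi T_n$ and the fourth moments of $\eta_n$ are bounded. Hence Hölder's inequality shows that $\mathbf E\zeta_n\eta_n^{\mathsf T}\to C$ as well. Expanding $\mathbf E\langle-A_\nu(\zeta_n-\eta_n),\zeta_n-\eta_n\rangle\ge0$, using Equation (10) and maximising over $\nu$, we obtain

$$\liminf_{n\to\infty}n\,\mathbf E|T_n-\mu|^2\ge R(\theta).\tag{11}$$

### 4.2. Construction Attaining the Bound

As in Section 2, we first construct a statistic $G_n$ with values in $K$ and then randomise. Let $U_1\subset U_2\subset\cdots$ be compact sets with union $U$. By upper semicontinuity, there are continuous functions $\beta_j>R$ on $\Theta_U$ which converge pointwise to $R$. We fix $j$ for now.

Choose a smooth function $\chi:\mathbf R^d\to[0,1]$ with compact support in $U$ and equal to one near $U_j$. Including the identity among the $X_k$, write

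$$\Psi^x=(1-\chi(x))\operatorname{id}+\chi(x)\sum_ka_k(x)X_k=\sum_kc_k(x)X_k\in\mathcal X,\qquad g(x)=\Psi^x(x).\tag{12}$$

The $c_k$ are smooth on $\mathbf R^d$, and $g=(1-\chi)\operatorname{id}+\chi\pi$ maps $K$ into itself. For a smooth map $f$ and $\theta=(w,\Gamma)$, put $\Delta_\theta f=\frac12\sum_{a,b}\Gamma_{ab}\,\partial_a\partial_bf(w)$.

We need a correction which keeps the statistic inside $K$ at nearly minimal cost. Specifically, we seek $t>0$ and a continuous map $\theta\mapsto Y^\theta$ into a finite-dimensional subspace of $\mathcal X$ such that

$$g(w)+t\big(Y^\theta(w)-\Delta_\theta g\big)\in\operatorname{int}K\qquad\text{for all }\theta\in\Theta,\tag{13}$$

$$-2\langle Y^\theta(w),\pi(w)\rangle<\beta_j(\theta)\qquad\text{if }w\in U_j.\tag{14}$$

For a single $\theta$ with $w\in U_j$, a suitable $Y$ and $t$ exist by Lemma A4 and Equation (8). For $w\notin U_j$, take $Y=-\Psi^w/t$ with $t$ small and recall that $0\in\operatorname{int}K$. In either case, the same $Y$ and $t$ work in a neighbourhood of $\theta$. Both conditions are convex in $Y$, and they persist when $t$ is decreased because $g(w)\in K$. A finite partition of unity on $\Theta$ therefore gives the required map.

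Let $\mathcal X_0\subset\mathcal X$ be a finite-dimensional space containing all $X_k$ and $Y^\theta$, and let $m\ge2$ bound the degrees of its elements. Every $X\in\mathcal X_0$ has a unique symmetric, multi-affine *polar form* $X[z_1,\dots,z_m]$ with $X[w,\dots,w]=X(w)$. By independence, $\mathbf EX[Z_1,\dots,Z_m]=X(\mathbf EZ)$.

Let $\hat\theta_n\in\Theta$ be the empirical mean and covariance, and let $\hat\theta_{-I}$ be the same without the observations indexed by $I\subset\{1,\dots,n\}$. For $n>m$, define

$$X_n^\theta=\Psi^w+\frac1n\Big(Y^\theta-\sum_k(\Delta_\theta c_k)X_k\Big),\qquad G_n=\binom nm^{-1}\sum_{|I|=m}X_n^{\hat\theta_{-I}}\big[(Z_i)_{i\in I}\big].\tag{15}$$

As in Equation (3), the coefficients in each term are independent of the observations to which they are applied. Thus $\mathbf EG_n=\bar X_n(w)$, where $\bar X_n=\mathbf EX_n^{\hat\theta_{n-m}}\in\mathcal X_0$. By Lemma A6,

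$$G_n=g(\bar Z_n)+\frac1n\Big(Y^{\hat\theta_n}(\bar Z_n)-\Delta_{\hat\theta_n}g+o(1)\Big),\qquad \bar X_n=\Psi^w+\frac1n\big(Y^\theta+o(1)\big),\tag{16}$$

uniformly over all samples and all distributions, respectively.

The points in Equation (13) form a compact subset of $\operatorname{int}K$. For all large $n$ and every sample, we can therefore write

$$G_n=\Big(1-\frac1{nt}\Big)g(\bar Z_n)+\frac1{nt}G_n'\qquad\text{with }G_n'\in K .$$

Select $G_n'$ with probability $1/(nt)$, and $g(\bar Z_n)$ otherwise. Then draw $T_n$ from a distribution on $M$ whose Euclidean mean is the selected point. This can be done measurably, by Carathéodory's theorem and measurable selection. If the selected point lies in $M$, the distribution is necessarily a point mass.

We have $\mathbf ET_n=\bar X_n(w)$, and $\bar X_n-\Psi^w\to0$ uniformly. By Lemma A5, $T_n$ is *exactly* unbiased once $n$ exceeds a threshold which does not depend on the distribution. Uniformly over distributions with $w\in U_j$, Equations (14) and (16) give

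$$n\,\mathbf E|T_n-\mu|^2=2n\langle\mu-\mathbf ET_n,\mu\rangle\le\beta_j(\theta)+o(1),$$

while $\mathbf P(T_n\ne\hat\mu_n)\le1/(nt)+\mathbf P(\chi(\bar Z_n)\ne1)=o(1)$.

Finally, choose $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the $j$th construction is defined and unbiased and both of these $o(1)$ terms are at most $1/j$. Use that construction for $n_j\le n<n_{j+1}$, and use $Z_1$ for $n<n_1$. Denote the resulting sequence by $(T_n^*)$.

**Proposition 3.** *Let $M$ be as in Section 1 and have constant principal curvatures.*

(i) *$T_n^*$ is unbiased for every $n$.*

(ii) *Whenever $\mu$ is unique, $\mathbf P(T_n^*=\hat\mu_n)\to1$ and $n\,\mathbf E|T_n^*-\mu|^2\to R(\theta)$.*

(iii) *Whenever $\mu$ is unique, every sequence of weakly unbiased estimators satisfies $\liminf n\,\mathbf E|T_n-\mu|^2\ge R(\theta)$.*

(iv) *$R(\theta)=\operatorname{tr}C$ holds for all distributions with a unique mean if and only if $M$ is isoparametric.*

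**Proof.** Part (iii) is Equation (11). The construction gives (i), the first claim of (ii), and $\limsup n\,\mathbf E|T_n^*-\mu|^2\le\lim_j\beta_j(\theta)=R(\theta)$. Together with (iii), this proves (ii).

For (iv), first let $M=M_0$ and $w\in U$. Then $N_\mu$ is a section containing $w$. No mirror passes through $w$, since it would reflect $\mu$ to a second nearest point. Lemma A3(iii) gives $\mathcal L(w)=N_\mu$, so $\mathcal V(w)=\{\mu\}$ and $R(\theta)=\operatorname{tr}C$.

Conversely, suppose that equality always holds. Fix $p\in M$, let $\Pi$ project onto the tangent space at $p$, and let $u\neq0$ be a short tangent vector. Choose $z_\pm\in M$ with $\Pi z_\pm=\pm u$. By (F1) and Lemma A3(i), the convex hull of $M\cap N_p$ is a neighbourhood of $0$ in $N_p$. For small $\varepsilon>0$, there is thus a distribution with mass $\varepsilon$ at each of $z_\pm$, the remaining mass on $M\cap N_p$, and Euclidean mean $w=\varepsilon p$. For this distribution,

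$$\mu=p,\qquad D\pi(w)=\Pi/\varepsilon,\qquad C=2uu^{\mathsf T}/\varepsilon,\qquad\mathcal L(w)=\mathcal L(p).$$

If $\xi\in N_p$ is short and orthogonal to $\mathcal L(p)$, then both $p+\xi$ and $p-\xi$ belong to $\mathcal V(w)$. Hence $R(\theta)\ge\operatorname{tr}C+2|\langle A_\xi u,u\rangle|/\varepsilon$. As $u$ was arbitrary, $A_\xi=0$.

All shape operators at $p$ therefore come from vectors in $\mathcal L(p)$, which lies in a section through $p$. They commute by (F2). By the Ricci equation, the normal bundle is flat, so $M$ is isoparametric. □

## 5. Examples

Orbits of isotropy representations of symmetric spaces have constant principal curvatures [21]. Proposition 3 therefore covers spheres and rotation groups, as well as the projective spaces and Grassmannians for which Hotz and Kelma [6] constructed confidence sets.

### 5.1. Example 1: Circles and Ellipses

Round spheres and their products are isoparametric. On the circle, there are thus unbiased estimators with

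$$n\,\mathbf E|T_n^*-\mu|^2\to\frac{\mathbf E(\operatorname{Im}(\mu^{-1}Z))^2}{|\mathbf EZ|^2}\qquad\text{whenever }\mathbf EZ\ne0 .$$

This is the asymptotic variance of the circular sample mean, cf. [2] (Equation (4)).

On a non-circular ellipse, however small its eccentricity, Proposition 2(iii) shows that every weakly unbiased estimator satisfies $\mathbf E|T_n-\mu|\ge|\mathbf EZ-\mu|$ for all $n$, whenever $\mu$ is unique. The same holds for a torus of revolution in $\mathbf R^3$, whereas the torus $\mathsf S^1\times\mathsf S^1\subset\mathbf R^4$ behaves like the circle.

### 5.2. Example 2: Axial Data

Represent the axis through a random unit vector $x\in\mathbf R^{k+1}$, $k\ge2$, by $Z=xx^{\mathsf T}-I/(k+1)$, with the Frobenius norm. Both sides of Equation (9) scale in the same way, so no normalisation is needed. Suppose that $\mathbf Exx^{\mathsf T}$ has distinct eigenvalues $\ell_0>\dots>\ell_k$, and use its eigenvectors $e_0,\dots,e_k$ as coordinates. The mean is the principal axis $e_0$. In the orthonormal tangent basis $(e_0e_i^{\mathsf T}+e_ie_0^{\mathsf T})/\sqrt2$, first-order perturbation theory gives

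$$C_{ij}=\frac{2\,\mathbf E(x_0^2x_ix_j)}{(\ell_0-\ell_i)(\ell_0-\ell_j)},\qquad1\le i,j\le k .$$

The critical points are the $k+1$ coordinate axes, so $\mathcal L(w)$ consists of the traceless diagonal matrices. Hence $\mathcal V(w)$ consists of the matrices $\nu=\mu+B$ where $B$ is symmetric with zero diagonal, $Be_0=0$ and $B\preceq I$. Differentiating $\langle\nu,\cdot\rangle$ twice along great circles through $e_0$ shows that $-A_\nu$ is the restriction of $I-B$ to $e_0^\perp$. Therefore,

$$R(\theta)=\max\{\operatorname{tr}(YC):\ Y\succeq0,\ Y_{11}=\dots=Y_{kk}=1\}.$$

This is the semidefinite program over correlation matrices known from the maximum cut problem [22]. For $k=2$, its value is $C_{11}+C_{22}+2|C_{12}|$.

Since $Y\preceq kI$, we have $R(\theta)\le k\operatorname{tr}C$, and the factor $k$ cannot be improved. To see this, let $v=(e_1+\dots+e_k)/\sqrt k$ and put mass $1/3$ on each of the vectors $e_0\cos\tau\pm v\sin\tau$. For small $\tau>0$, the remaining mass can be placed in $e_0^\perp$ so that $\mathbf Exx^{\mathsf T}$ is diagonal, with $\ell_1,\dots,\ell_k$ distinct but arbitrarily close. Then $C$ is arbitrarily close to a positive multiple of the matrix of ones. Taking that matrix for $Y$ gives ratios tending to $k$.

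## 6. Discussion

On the circle, a point estimator can have the correct set of means for every distribution and every sample size without losing first-order accuracy. Among closed, connected, smooth submanifolds of Euclidean space, this property characterises the isoparametric ones. The weaker requirement of consistency characterises those with constant principal curvatures.

Both the obstruction and the cost come from Proposition 2(i). Any critical point becomes the mean after enough mass has been added at that point, and an expectation depends polynomially on the added mass. An estimator which is unbiased for the first principal axis must therefore respect all principal axes. The resulting cost appears in the mean squared error but not in the limit distribution, since $T_n^*$ equals $\hat\mu_n$ with probability tending to one.

The estimator of Section 2 is explicit and has a finite-sample error bound, but we do not claim that it is optimal. The optimal sequence of Section 4 is obtained by compactness and diagonalisation. It is unbiased for every $n$, but our proof gives no rate for the convergence of its normalised error to $R(\theta)$. Finding an explicit estimator with both advantages remains open.

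## Appendix A. Proofs of Auxiliary Statements

**Lemma A1.** *For $r\ge0$, we have $h(r)\ge(r^2+2n+2)^{-1/2}$.*

**Proof.** Let $\phi(t)$ be the integrand defining $h(r)$, and put $h_i=\int_0^1t^i\phi(t)\,dt$. Integrating the derivatives of $(1-t^2)\phi$ and $t(1-t^2)\phi$ gives

$$rh_0+(n+1)h_1=1,\qquad rh_1+(n+2)h_2=h_0 .$$

Applying the Cauchy–Schwarz inequality to the first identity and then using the second, we get

$$1\le h_0\big(r^2h_0+2(n+1)rh_1+(n+1)^2h_2\big)\le h_0^2(r^2+2n+2).\qquad\square$$

**Lemma A2.** *Let $f_t\to f_{t_0}$ uniformly on $M$ as $t\to t_0$. Suppose that, for $t\ne t_0$ near $t_0$, the $f_t$ are Morse functions with a common critical set. Let $p$ belong to that set, with $f_{t_0}(p)\ne f_{t_0}(q)$ for all its other points $q$. Then the index of $f_t$ at $p$ is the same for all $t\ne t_0$ near $t_0$.*

**Proof.** Put $c=f_{t_0}(p)$, and choose $\varepsilon>0$ with $|f_{t_0}(q)-c|>5\varepsilon$ for the other critical points. Let $s,t\ne t_0$ be so close to $t_0$ that $f_s$ and $f_t$ are within $\varepsilon/2$ of $f_{t_0}$. With $M_t^a=\{f_t\le c+a\varepsilon\}$, there are inclusions of pairs

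$$(M_t^2,M_t^{-4})\subset(M_s^3,M_s^{-3})\subset(M_t^4,M_t^{-2}).$$

By Morse theory [23], each pair has homology $\mathbf Z$ in the degree given by the respective index of $p$, and zero in all other degrees. The composite inclusion induces an isomorphism, since $f_t$ has no critical value at a distance between $2\varepsilon$ and $4\varepsilon$ from $c$. This isomorphism factors through the homology of the middle pair, so the indices agree. □

The remaining lemmas use the setting of Section 4.

**Lemma A3.** *Let $\Sigma$ be a section.*

(i) *$0\in\operatorname{int}K$, and $K\cap\Sigma$ is the convex hull of $M\cap\Sigma$.*

(ii) *$U$ is open, and $\pi=\sum_ka_kX_k$ on $U$ for finitely many $X_k\in\mathcal X$ and smooth functions $a_k$.*

(iii) *For $w\in\Sigma$, let $\Sigma_w$ be the intersection of $\Sigma$ with all its mirrors through $w$. Then $\mathcal L(w)=\Sigma_w=\{X(w):X\in\mathcal X\}$.*

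**Proof.** For $w\in\Sigma$, let $\lambda_1(w)\ge\dots\ge\lambda_J(w)$ be the numbers $\langle w,q\rangle$, $q\in M\cap\Sigma$. By (F1) and (F3), their power sums $F_k$ are polynomials on $\mathbf R^d$ which are constant on the leaves. In particular, the $\lambda_i$ do not depend on the section through $w$, and they are the roots of a monic polynomial whose coefficients are polynomials in $w$. By (F1), every point of $\operatorname{Crit}(w)$ shares a section with $w$. Hence $\lambda_1$ is the support function of $K$.

For (i), the linear function $F_1$ is constant on $M$ and therefore zero. If $\lambda_1(w)\le0$, all $\lambda_i(w)$ thus vanish. Then $\lambda_1(-w)=0$ as well, so $M\perp w$ and $w=0$. This proves $0\in\operatorname{int}K$. The set $K\cap\Sigma$ contains the convex hull of $M\cap\Sigma$, and its support function on $\Sigma$ is at most $\lambda_1$. So the two sets agree.

For (ii), the nearest point is not unique where $\lambda_1=\lambda_2$. Where $\lambda_1>\lambda_2$, the support function is a simple root, hence smooth, and so the maximiser is unique. Thus $U=\{\lambda_1>\lambda_2\}$. Put

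$$X_k(w)=\frac{\nabla F_{k+1}(w)}{k+1}=\sum_{q\in M\cap\Sigma}\langle w,q\rangle^kq,\qquad \sum_{k=0}^{J-1}a_k(w)s^k=\prod_{i=2}^J\frac{s-\lambda_i(w)}{\lambda_1(w)-\lambda_i(w)} .$$

The $a_k$ are smooth on $U$, as one sees by dividing the monic polynomial by $s-\lambda_1$. The product equals one at $\lambda_1$ and zero at the other roots, whence $\sum_ka_kX_k=\pi$.

For (iii), every $p\in\operatorname{Crit}(w)$ shares a section with $w$, and this section lies in $N_p$. Hence $X(w)\in\mathcal L(w)$ for $X\in\mathcal X$.

Next, $M\cap\Sigma\subset\operatorname{Crit}(w)$, and by (i) no mirror contains all of $M\cap\Sigma$. By (F2), $\mathcal L(w)$ is therefore orthogonal to every $E_H$, i.e., contained in $\Sigma$. The same holds for every section through $w$. As mirrors are intersections of sections, $\mathcal L(w)\subset\Sigma_w$.

Finally, any $v\in\Sigma_w$ is fixed by the stabiliser of $w$ in $W$, since the stabiliser is generated by reflections. By interpolation, some polynomial on $\Sigma$ has gradient $\sigma v$ at $\sigma w$ for all $\sigma\in W$. Averaging it over $W$ and applying (F3) gives $X\in\mathcal X$ with $X(w)=v$. □

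**Lemma A4.** *Let $\theta\in\Theta_U$ and $\beta>R(\theta)$. There are $v\in\mathcal L(w)$ and $t>0$ such that $-2\langle v,\mu\rangle=\beta$ and $\mu+t(v-\Delta_\theta\pi)\in\operatorname{int}K$.*

**Proof.** Put $b=\Delta_\theta\pi$. Since $\pi$ takes values in $M$, the normal part of its second derivative is the second fundamental form applied to its first derivatives. Thus $2\langle b,\nu\rangle=\operatorname{tr}(A_\nu C)$ for $\nu\in N_\mu$.

The set $\mathcal B=\{\nu:\mu\in\pi(\nu),\ \langle\nu,\mu\rangle=1\}$ is compact and convex. It contains a positive multiple of every non-zero outer normal of $K$ at $\mu$. By the minimax theorem,

$$\inf_{x\in\mathcal L(w)}\ \max_{\nu\in\mathcal B}\big(\langle x,\nu-\mu\rangle-\langle b,\nu\rangle\big)=\max_{\nu\in\mathcal V(w)}\big(-\langle b,\nu\rangle\big)=\frac{R(\theta)}2 .$$

Choose $x$ for which the inner maximum is less than $\beta/2$, and put $v=x-(\langle x,\mu\rangle+\beta/2)\mu$. Then $-2\langle v,\mu\rangle=\beta$, and $\langle v-b,\nu\rangle<0$ for all $\nu\in\mathcal B$.

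If the ray $\mu+t(v-b)$, $t>0$, missed $\operatorname{int}K$, a separating hyperplane would give a non-zero outer normal $\nu$ at $\mu$ with $\langle v-b,\nu\rangle\ge0$. This is a contradiction. □

**Lemma A5.** *Fix a norm on $\mathcal X_0$. There is an $\varepsilon>0$ such that $\pi(X(w))=\pi(w)$ for all $w\in K$ and all $X\in\mathcal X_0$ with $\|X-\Psi^w\|<\varepsilon$.*

**Proof.** First let $w\in\operatorname{supp}\chi$. Any section $\Sigma$ through $w$ contains $\mu=\pi(w)$ and $X(w)$. On the compact set $M\cup\operatorname{supp}\chi\subset U$, the gap $\lambda_1-\lambda_2$ is at least some $\delta>0$. As $\Psi^w(w)$ is a convex combination of $w$ and $\mu$, we have $\langle\Psi^w(w),\mu-q\rangle\ge\delta$ for all $q\in M\cap\Sigma$ other than $\mu$. For small $\varepsilon$, independent of $w$, these inner products remain positive with $X(w)$ in place of $\Psi^w(w)$. Then $X(w)\in U$ and $\pi(X(w))=\mu$.

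Now let $w\notin\operatorname{supp}\chi$, so that $\Psi^w$ is the identity. For small $\varepsilon$, independent of $w$, the map $x\mapsto X(w)+x-X(x)$ is a contraction of the closed ball of radius $2$ into itself. Its fixed point is $w$, and it preserves every section containing $X(w)$. Together with (F3), this shows that $w$ and $X(w)$ lie in exactly the same sections.

On such a section, $X$ commutes with $W$. Let $\sigma\in W$ be a reflection with unit normal $\alpha$. If $\sigma$ fixes $w$, it fixes $X(w)$. Otherwise, since $\operatorname{id}-X$ is a contraction,

$$4\langle X(w),\alpha\rangle\langle w,\alpha\rangle=\langle X(w)-X(\sigma w),\,w-\sigma w\rangle>0 .$$

So $w$ and $X(w)$ lie in the same closed Weyl chambers. A point of a $W$-orbit maximises $\langle w,\cdot\rangle$ over the orbit if and only if it shares a closed chamber with $w$. Finally, $\pi(w)$ is the union of these maximisers in $M\cap\Sigma$ over all sections $\Sigma$ through $w$, and likewise for $X(w)$. Hence $\pi(X(w))=\pi(w)$. □

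**Lemma A6.** *The expansions in Equation (16) hold uniformly over all samples and all distributions, respectively.*

**Proof.** Put $u_i=Z_i-\bar Z_n$ and write $\hat\theta_n=(\bar Z_n,\hat\Gamma)$. The average of $u_{i_1}\otimes\dots\otimes u_{i_l}$ over distinct indices is $0$ for $l=1$, is $-\hat\Gamma/(n-1)$ for $l=2$, and is $O(n^{-2})$ for fixed $l\ge3$. Indeed, $\sum_iu_i=0$, so in the inclusion–exclusion formula only partitions without singletons contribute, and the sum is $O(n^{\lfloor l/2\rfloor})$.

Let $X\in\mathcal X_0$, let $c$ be smooth, and let $\bar Z_{-I}$ be the mean of the observations outside $I$. Evaluating all functions on the right at $\bar Z_n$, we have

$$X\big[(Z_i)_{i\in I}\big]=X+\frac1m\sum_{i\in I}DX\,u_i+\frac1{m(m-1)}\sum_{\substack{i,i'\in I\\ i<i'}}D^2X(u_i,u_{i'})+\cdots,$$

$$c(\bar Z_{-I})=c-\frac1n\sum_{i\in I}\langle\nabla c,u_i\rangle+O(n^{-2}).$$

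The omitted terms are multilinear in three or more $u_i$ with distinct indices. The average of the product over $I$ is therefore

$$cX-\frac1n\big(c\,\Delta_{\hat\theta_n}X+DX\,\hat\Gamma\,\nabla c\big)+O(n^{-2})=cX-\frac1n\big(\Delta_{\hat\theta_n}(cX)-(\Delta_{\hat\theta_n}c)X\big)+O(n^{-2}).$$

Apply this to each term $c_kX_k$ in Equation (12). The remaining terms of $X_n^\theta$ carry a factor $1/n$ and have uniformly continuous coefficients, while $\hat\theta_{-I}-\hat\theta_n=O(1/n)$. They contribute

$$\frac1n\Big(Y^{\hat\theta_n}(\bar Z_n)-\sum_k(\Delta_{\hat\theta_n}c_k)X_k(\bar Z_n)+o(1)\Big).$$

Adding the contributions gives the first expansion.

For the second, Taylor's formula gives $\mathbf Ec_k(\bar Z_{n-m})=c_k(w)+\Delta_\theta c_k/n+O(n^{-3/2})$. Moreover, $\hat\theta_{n-m}\to\theta$ in probability. Both statements hold uniformly over distributions because $M$ is bounded. Inserting them into Equation (15) finishes the proof. □
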